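\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,bm,dsfont,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Bounding Queue Length Regret\\ with One Drift Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a queue served over one of $N$ adversarial channels under bandit
feedback. Krishnakumar and Sinha bounded its queue length regret by showing
that gradient descent with uniform exploration has regret
$\tilde O(\sqrt N T^{3/4})$ on all sub-intervals of $[T]$ with high
probability. Their proof combines a full-information regret theorem with three
applications of Azuma's inequality. We prove their theorem, for the same
algorithm and with a smaller bound, from a single one-round drift inequality
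and Markov's inequality. We then show that the same guarantee needs no gain
estimates or projections either. It is enough to add a multiple of the observed
gain to the probability of the arm just played, add a constant to every
probability, and normalize. For this rule, the reciprocal of an arm's
probability satisfies the drift inequality, which gives the near-optimal bound
$\tilde O(\sqrt{NT})$ in a few lines.
\end{abstract}

\section{Introduction}
A transmitter that chooses among fluctuating wireless channels learns only the
rate of the channel it uses. Its backlog depends on the service received since
the queue was last empty, so a good scheduler must perform well on intervals
that it cannot predict. Early work on this problem assumed stochastic arrivals
and channels \cite{krishnasamy,stahlbuhk}. Krishnakumar and Sinha \cite{KS}
removed these assumptions through a reduction to the adversarial Multi-Armed
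Bandit (MAB) problem. Let $R^\star$ be the largest regret of a MAB policy over
the sub-intervals of $[T]$. Their main theorem \cite[Theorem 2]{KS} states
that, for $T\ge N^2$, their policy satisfies
\begin{equation}\label{target}
R^\star\le 3\sqrt N\,T^{3/4}\Big(1+\sqrt{\ln\tfrac{3NT^2}{\delta}}\Big)
\end{equation}
with probability at least $1-\delta$.

The proof in \cite{KS} follows the usual plan for high-probability bandit
bounds \cite{auer,neu}: bound the regret on estimated gains, and then pass to
the true gains by concentration. It controls three martingales, one for the
benchmark's estimated gain, one for the learner's estimated gain, and one for
the sampling of the arms. Lee and Kim \cite{LK} have since obtained
near-optimal queue length regret with a queue-dependent policy that starts a
fresh copy of Exp3-IX when a busy period requires it. Their proof invokes the
high-probability theorem of Neu \cite{neu}, and it concerns busy periods rather
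than all sub-intervals.

In this paper, we bound the exponential moment of the realized regret directly.
Our contributions are as follows:
\begin{enumerate}
\item We prove \eqref{target} for the policy of \cite{KS}, with its parameters
unchanged (Theorem \ref{thm-ogd}). The proof computes one conditional
expectation and uses no regret theorem or martingale concentration inequality.
\item We prove \eqref{target}, and in fact an $\tilde O(\sqrt{NT})$ bound, for
a one-line policy that never forms gain estimates (Theorem \ref{thm-add}).
This removes both stages of the usual plan. The contribution is the proof, as
the rate for queue length regret is already known \cite{LK}.
\end{enumerate}
Table \ref{tab} compares the arguments. Our proofs do not rely on any of the
cited papers.

\begin{table*}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Policy & Controls & Bound & Ingredients of the proof\\
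\midrule
\cite{KS} & Algorithm \ref{alg-ogd} & All sub-intervals &
$\tilde O(\sqrt N T^{3/4})$ & OGD regret theorem, Azuma three times\\
\cite{LK} & Three phases, uses $Q(t)$ & Queue length &
$\tilde O(\sqrt{NL_T})$ & Backlog test, Exp3-IX theorem \cite{neu}\\
\textbf{Theorem \ref{thm-ogd}} & Algorithm \ref{alg-ogd} & All sub-intervals &
$\tilde O(\sqrt N T^{3/4})$ & One drift inequality, Markov\\
\textbf{Theorem \ref{thm-add}} & Algorithm \ref{alg-add} & All sub-intervals &
$\tilde O(\sqrt{NT})$ & One drift inequality, Markov\\
\bottomrule
\end{tabular}
\caption{High-probability bounds for adversarial channels. Here $L_T\le T$ is
the length of the longest busy period. Every proof also takes a union bound
over intervals.}
\label{tab}
\end{table*}

\section{Problem Formulation}
We use the model of \cite{KS}. On slot $t$, an amount $A(t)\ge0$ of data
arrives, channel $i\in[N]$ offers the rate $g_{t,i}$, and the scheduler picks a
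channel $J_t$. With $Q(0)=0$, the backlog evolves as
\begin{equation}\label{queue}
Q(t)=\big(Q(t-1)+A(t)-g_{t,J_t}\big)^+.
\end{equation}

\paragraph*{Assumption}
As in \cite{KS}, we have $\bm g_t\in[0,1]^N$, and the arrivals are arbitrary.
We allow $\bm g_t$ to be any function of $J_1,\dots,J_{t-1}$. This includes the
oblivious adversary of \cite{KS}. A randomized adversary is covered by
conditioning on its random seed.

\paragraph*{Feedback model}
After choosing $J_t$, the scheduler sees $g_{t,J_t}$, even if the queue is
empty. It sees no other rate.

\subsection*{Performance metric: Queue Length Regret}
Write $Q^i(t)$ for the backlog produced by the same arrivals and rates when
channel $i$ is used on every slot. The queue length regret is
\[
R_Q(T)=\max_{t\in[T]}\max_{i\in[N]}\big(Q(t)-Q^i(t)\big).
\]

\section{From Scheduling to Bandits}
View the channels as arms and their rates as gains. For an arm $i$ and a
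sub-interval $I\subseteq[T]$, define
\[
r_{t,i}=g_{t,i}-g_{t,J_t},\quad
R_{I,i}=\sum_{t\in I}r_{t,i},\quad
R^\star=\max_{I,i}R_{I,i}.
\]
Note that $0\le R^\star\le T$. As observed in \cite{KS}, every sample path
satisfies
\begin{equation}\label{reduction}
R_Q(T)\le R^\star.
\end{equation}
Lemma \ref{lem-queue} in the Appendix gives the short proof. It therefore
suffices to use a \emph{weakly adaptive} policy, that is, one whose $R^\star$
is sublinear in $T$ with high probability.

\paragraph*{Lower Bound}
If $A(t)\equiv1$, the positive part in \eqref{queue} has no effect, and
$R_Q(T)\ge\max_iR_{[T],i}$ \cite{KS}. For $2\le N\le T$, the worst-case
expectation of the latter is $\Omega(\sqrt{NT})$ under every policy
\cite{auer}. We use this only as a point of comparison.

\section{Weakly Adaptive Algorithms for Adversarial Bandits}
Fix $\delta\in(0,1)$. Let $\E_t$ denote expectation given $J_1,\dots,J_{t-1}$,
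let $\Delta_N$ be the probability simplex, and let $\bm e_i$ be its $i$th
vertex. Our only probabilistic tool is the following form of the exponential
drift argument, which is standard in queueing theory (see, \emph{e.g.,}
\cite{hajek}).

\begin{lemma}\label{lem-drift}
Let $\lambda>0$, $c\ge0$ and $K\ge1$. Suppose that for each arm $i$ there are
$V_1,\dots,V_{T+1}\in[1,K]$, with $V_t$ a function of $J_1,\dots,J_{t-1}$, such
that
\begin{equation}\label{drift}
\E_t\big[e^{\lambda r_{t,i}}V_{t+1}\big]\le e^{c}\,V_t,\qquad t\in[T].
\end{equation}
Then, with probability at least $1-\delta$,
\[
\lambda R^\star\le cT+\ln K+\ln\tfrac{NT^2}{\delta}.
\]
\end{lemma}
\begin{IEEEproof}
For $I=[a,b]$, applying \eqref{drift} at $t=b,b-1,\dots,a$ gives
\[
\E e^{\lambda R_{I,i}}\le\E\big[e^{\lambda R_{I,i}}V_{b+1}\big]
\le e^{c|I|}\,\E V_a\le Ke^{cT}.
\]
There are at most $NT^2$ pairs $(I,i)$, so
$\E e^{\lambda R^\star}\le NT^2Ke^{cT}$. Now apply Markov's inequality.
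\end{IEEEproof}

\subsection*{The policy of Krishnakumar and Sinha}
Algorithm \ref{alg-ogd} is \cite[Algorithm 2]{KS} for $T\ge N^2$, with its
Online Gradient Descent (OGD) subroutine written out. The condition $T\ge N^2$
ensures that $\gamma\le1$.

\begin{algorithm}
\caption{\textsc{OGD with Uniform Exploration} \cite{KS}}
\label{alg-ogd}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\gamma=\sqrt N\,T^{-1/4}$,
$\eta=\frac{\sqrt2\,\gamma}{N\sqrt T}$
\State \textbf{Initialization:} any $\bm p_1\in\Delta_N$
\For{$t=1,\dots,T$}
\State Draw $J_t\sim\bm q_t=(1-\gamma)\bm p_t+\frac\gamma N\bm 1$
\State Set $\hat{\bm g}_t=(g_{t,J_t}/q_{t,J_t})\,\bm e_{J_t}$
\State Let $\bm p_{t+1}$ be the Euclidean projection of
$\bm p_t+\eta\hat{\bm g}_t$ onto $\Delta_N$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-ogd}
Let $T\ge N^2$. With probability at least $1-\delta$, Algorithm \ref{alg-ogd}
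satisfies
\begin{equation}\label{sharp}
R^\star\le3\sqrt N\,T^{3/4}+\sqrt T\,\ln\tfrac{NT^2}{\delta},
\end{equation}
and hence also \eqref{target}.
\end{theorem}
\begin{IEEEproof}
The parameters satisfy $1/q_{t,j}\le N/\gamma=\gamma\sqrt T$ and
$\eta=\sqrt2/(\gamma T)$. In particular,
$\frac\eta2\|\hat{\bm g}_t\|^2\le\gamma/\sqrt2$. Fix an arm $i$. As $\Delta_N$
has diameter at most $\sqrt2$,
\[
\Phi_t:=\frac{1-\gamma}{2\eta}\|\bm p_t-\bm e_i\|^2
\in\big[0,\gamma T/\sqrt2\,\big].
\]
Projection onto $\Delta_N$ does not increase the distance to $\bm e_i$.
Expanding $\|\bm p_t+\eta\hat{\bm g}_t-\bm e_i\|^2$ therefore gives
\[
\Phi_{t+1}-\Phi_t\le
(1-\gamma)\langle\bm p_t-\bm e_i,\hat{\bm g}_t\rangle+\gamma/\sqrt2.
\]
Here $(1-\gamma)\langle\bm p_t,\hat{\bm g}_t\rangle\le
\langle\bm q_t,\hat{\bm g}_t\rangle=g_{t,J_t}$. So, with
$Y=(1-\gamma)\hat g_{t,i}$,
\begin{equation}\label{path}
r_{t,i}+\Phi_{t+1}-\Phi_t\le g_{t,i}-Y+\gamma/\sqrt2.
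\end{equation}
We have $Y\ge0$, $\E_tY=(1-\gamma)g_{t,i}\ge g_{t,i}-\gamma$, and
$\E_tY^2\le1/q_{t,i}\le\gamma\sqrt T$. Take $\lambda=1/\sqrt T$. Since
$e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\begin{equation}\label{mgf}
\E_te^{-\lambda Y}\le1-\lambda(g_{t,i}-\gamma)+\tfrac{\lambda\gamma}{2}
\le e^{-\lambda g_{t,i}+3\lambda\gamma/2}.
\end{equation}
By \eqref{path} and \eqref{mgf}, $V_t=e^{\lambda\Phi_t}$ satisfies
\eqref{drift} with $c=\lambda\gamma(\frac32+\frac1{\sqrt2})$ and
$\ln K=\lambda\gamma T/\sqrt2$. Lemma \ref{lem-drift} gives \eqref{sharp},
because $\frac32+\sqrt2<3$ and $\gamma T=\sqrt N\,T^{3/4}$.

Finally, put $L=\ln(NT^2/\delta)$. From \eqref{sharp} and $R^\star\le T$,
\[
R^\star-3\sqrt N\,T^{3/4}\le\min\big(T,\sqrt T L\big)\le T^{3/4}\sqrt L,
\]
where we used $\min(u,v)\le\sqrt{uv}$. This implies \eqref{target}.
\end{IEEEproof}

\paragraph*{Remark (What has been removed)}
Like \cite{KS}, we use the squared-distance potential of Zinkevich
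\cite{zinkevich}. The identity
$\langle\bm q_t,\hat{\bm g}_t\rangle=g_{t,J_t}$, familiar from the analysis of
Exp3 \cite{auer}, brings the realized gain into \eqref{path} on every sample
path. This eliminates two of the three martingales in \cite{KS}. The third
matters only through the lower tail of a non-negative variable, for which
\eqref{mgf} suffices.

\subsection*{A policy without estimates or projections}
Algorithm \ref{alg-ogd} is limited by its exploration rate. If
$\bm g_t\equiv\bm e_1$, then $\E R^\star\ge(1-1/N)\gamma T$, so the first term
of \eqref{sharp} has the right order for $N\ge2$. If the aim is just to find a
policy that satisfies \eqref{target}, then Algorithm \ref{alg-add} is simpler
and has a better bound.

\begin{algorithm}
\caption{\textsc{Add and Normalize}}
\label{alg-add}
\begin{algorithmic}[1]
\State \textbf{Parameter:} $\epsilon=1/\sqrt{NT}$
\State \textbf{Initialization:} $\bm p_1=\bm 1/N$
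\For{$t=1,\dots,T$}
\State Draw $J_t\sim\bm p_t$ and set
\[
\bm p_{t+1}=\frac{\bm p_t+\epsilon g_{t,J_t}\bm e_{J_t}+\epsilon^2\bm 1}
{1+\epsilon g_{t,J_t}+N\epsilon^2}
\]
\EndFor
\end{algorithmic}
\end{algorithm}

The idea is to follow $1/p_{t,i}$. The denominator of the update raises it at
the rate of the learner's realized gain. The numerator lowers it, on average,
at the rate of the gain of arm $i$. Since $1/p_{t,i}$ stays in a bounded range,
arm $i$ cannot be ahead for long.

\begin{theorem}\label{thm-add}
Let $N,T\ge1$. With probability at least $1-\delta$, Algorithm \ref{alg-add}
satisfies
\begin{equation}\label{opt}
R^\star\le\sqrt{NT}\,\Big(2+\ln\tfrac{3N^2T^3}{\delta}\Big),
\end{equation}
and hence also \eqref{target}.
\end{theorem}
\begin{IEEEproof}
Fix an arm $i$. The denominator of the update is at most $3$, so
$p_{t,i}\ge\epsilon^2/3$ and $V_t:=1/p_{t,i}\in[1,3NT]$. Write $p=p_{t,i}$ and
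$x=\epsilon g_{t,i}\le1$, and let $y=x\mathds 1(J_t=i)+\epsilon^2$ be the
amount added to $p$. Applying $1+z\le e^z$ to the denominator gives
\[
e^{\epsilon r_{t,i}}V_{t+1}\le\frac{e^{x+N\epsilon^2}}{p+y}
=e^{x+N\epsilon^2}\Big(1-\frac y{p+y}\Big)V_t.
\]
With probability $p$ we have $J_t=i$ and $y\ge x$. Otherwise,
$y=\epsilon^2\ge x^2$. Since $y/(p+y)$ increases with $y$, and $x^2\le x$,
\begin{align*}
\E_t\frac y{p+y}&\ge p\,\frac{x}{p+x}+(1-p)\,\frac{x^2}{p+x}\\
&=x-\frac{px^2}{p+x}\ \ge\ x-\epsilon^2.
\end{align*}
As $1-x+\epsilon^2\le e^{-x+\epsilon^2}$, inequality \eqref{drift} holds with
$\lambda=\epsilon$ and $c=(N+1)\epsilon^2\le2/T$. Lemma \ref{lem-drift} with
$K=3NT$ gives \eqref{opt}.

Finally, put $\Lambda=\ln(3NT^2/\delta)>1$. The right side of \eqref{opt} is at
most $4\Lambda\sqrt{NT}$. Thus
$R^\star\le\min(T,4\Lambda\sqrt{NT})\le2N^{1/4}T^{3/4}\sqrt\Lambda$, which
implies \eqref{target}.
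\end{IEEEproof}

\paragraph*{Corollary}
By \eqref{reduction}, Theorems \ref{thm-ogd} and \ref{thm-add} remain true with
$R_Q(T)$ in place of $R^\star$, for every arrival sequence. Neither policy uses
$\delta$, the arrivals, or the backlog.

\paragraph*{Remark (Origins of Algorithm \ref{alg-add})}
Without the $\epsilon^2$ terms, the update is Arthur's reinforcement rule with
constant total weight \cite{arthur}. It can also be read as the Prod update
\cite{prod} applied to the biased gain estimates of Exp3.P \cite{auer}. In that
reading, the bias becomes the additive constant $\epsilon^2$, which also
supplies the lower bound on the weights used in Fixed Share \cite{HW}. The
closest algorithms we know are those of Zimmert and Marinov \cite{ZM}. They
obtain $\tilde O(\sqrt{NT})$ expected regret over the whole horizon with biased
Prod updates, and also with a Prod update free of importance weights.
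Reciprocals of weights appear in their log-barrier potential, and in Beggs's
convergence analysis of reinforcement rules \cite{beggs}. High-probability
bounds against switching benchmarks are known for Exp3-SIX \cite{neu}. We have
not seen the above drift inequality for $1/p_{t,i}$ used to bound regret with
high probability.

\section{Conclusion}
We derived the main theorem of \cite{KS}, with a smaller bound, from one drift
inequality. The same lemma, applied to the reciprocal of an arm's probability,
shows that a one-line queue-independent policy has queue length regret within a
logarithmic factor of the lower bound. Both policies use the horizon $T$. It
would be interesting to find an equally short argument for a policy that adapts
to the longest busy period, as in \cite{LK}.

\section{Appendix}
\begin{lemma}[The reduction of \cite{KS}]\label{lem-queue}
On every sample path, $R_Q(T)\le R^\star$.
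\end{lemma}
\begin{IEEEproof}
Fix $t$ and $i$, and let $s$ be the last time in $\{0,\dots,t\}$ with $Q(s)=0$.
If $s=t$, then $Q(t)-Q^i(t)\le0\le R^\star$. Otherwise, let $I=[s+1,t]$. Since
$Q$ is positive throughout $I$,
\[
Q(t)=\sum_{\tau\in I}\big(A(\tau)-g_{\tau,J_\tau}\big).
\]
Since $z^+\ge z$ and $Q^i(s)\ge0$,
\[
Q^i(t)\ge\sum_{\tau\in I}\big(A(\tau)-g_{\tau,i}\big).
\]
Subtracting gives $Q(t)-Q^i(t)\le R_{I,i}\le R^\star$.
\end{IEEEproof}

\end{document}
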